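# Two-Layer Minimax Analysis for Ranking with Cutoff Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many relevance judgments are needed to learn a ranking function, and how they should be divided among queries. We work under two-layer sampling with binary relevance. Performance is measured on the document population of each query, cutoffs are fixed fractions of that population, and constants may depend on the measure. For linear rankers in dimension $d\ge2$, evaluated by precision or truncated DCG, we determine the minimax regret up to a constant factor for every allocation $(m_1,\dots,m_n)$ of judgments to queries. Regret $\varepsilon$ costs $\Theta(d\varepsilon^{-4}/\log(1/\varepsilon))$ judgments when all queries are judged to the same depth, and $\Theta(d\varepsilon^{-2}\log^3(1/\varepsilon))$ under the best allocation. The latter is attained by depths that decrease like $1/i$, and adaptive choice of depths does not improve it. The same optimal cost holds for truncated NDCG, recall and R-precision, with normalizers bounded away from zero. For R-precision it holds even if unlabeled documents are free and the learner chooses which ones to judge. The upper bounds apply to every class of pairwise VC dimension at most $d$.

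## 1 Introduction

A training set for learning to rank in information retrieval (IR) is built by drawing queries and then judging some documents for each of them. Because judgments are expensive, its designer must choose between many shallowly judged queries and a few deeply judged ones [28].

Chen, Liu and Ma [4] turned this choice into a mathematical problem by introducing two-layer sampling. They bounded the generalization error of pairwise losses in terms of the depths $m_1,\dots,m_n$. Minimizing their bound under a budget of $C$ judgments suggested about $\sqrt C$ queries of equal depth. They left the listwise case for future work.

Two obstacles separate this analysis from an answer to the design problem. (1) An upper bound cannot show that an allocation is optimal. In fact, two documents per query already give independent unbiased estimates of a pairwise risk, so consistency needs no further depth. (2) The measures used to evaluate retrieval behave differently. Whether a document falls above a cutoff depends on the other documents of its query, and no fixed depth determines the expected precision.

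We address both obstacles by proving matching upper and lower bounds for measures with a cutoff. For the upper bounds, we split the measure into resolutions and estimate each from the queries that are deep enough to see it. For the lower bounds, we construct problems in which a single query carries useful signal at many resolutions at once.

For binary relevance, fixed population measures, and linear rankers in dimension $d\ge2$, the findings are as follows.

(i) For precision and truncated DCG, an explicit function of $(m_1,\dots,m_n)$ gives the minimax regret of every allocation up to a constant factor.

(ii) For these measures, and for truncated NDCG, recall and R-precision, the best regret with $C\ge d$ judgments has order $\sqrt{d/C}\,\log^{3/2}(eC/d)$. A harmonic allocation fixed in advance attains it, and no adaptive allocation has a better order.

(iii) For all these measures, equal depths force regret of order at least $(d/C)^{1/4}$, up to a logarithm, whatever learning algorithm is used.

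## 2 Related Work

### 2.1 Generalization Analysis for Ranking

Query-level bounds for listwise losses [15, 24] take the observed list as the object to be ranked, so they do not measure the error from sampling its documents. Population versions of IR measures appear in [5, 23, 27]. The two-layer bound of [4] covers both sources of randomness and unequal depths, but it concerns pairwise losses and has no accompanying lower bound.

### 2.2 Multilevel Estimation

Telescoping over resolutions is the idea of multilevel Monte Carlo [10, 13]. Its standard analysis estimates one Lipschitz nested expectation at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$; see [11] for nested expectations and [18] for a use in convex optimization. With equal inner sample sizes, Hu, Chen and He [14] obtain an upper bound of order $d\varepsilon^{-4}$, up to logarithms, for optimizing a Lipschitz nested objective.

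Lee and Valiant [17] prove lower bounds for adaptive sampling from a population of coins. Nguyen [21] combines perturbations at several scales with a stopped likelihood calculation, crediting precedents to Dewasurendra. Our adaptive lower bound also uses these two devices. Those results concern the estimation of one number. Here the learner must select a ranker, and the number of distinguishable rankers grows with the resolution.

### 2.3 Binomial Mixtures

Tian, Kong and Valiant [25] and Vinayak et al. [26] estimate a distribution of coin biases in Wasserstein distance. We borrow moment matching and the control of Bernstein coefficients from this literature, and our equal-depth rate has the same form as the rate there. Liu [19] shows that unequal replication improves the Wasserstein error from $(C\log C)^{-1/4}$ to $C^{-1/3}$, and that adaptivity gives no further gain. Lee and Kennedy [16] estimate smooth mixing densities under unequal trial counts, using the Bernstein–Durrmeyer operator and an effective sample size for each degree. Our numbers $N_l$ play the same role.

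To our knowledge, neither the allocation formula for ranking nor the optimal cost $d\varepsilon^{-2}\log^3(1/\varepsilon)$ has been obtained before.

## 3 Two-Layer Minimax Analysis

### 3.1 Listwise Measures in IR

A query $q$ determines a law $P_q$ of judged documents $(x,y)\in\mathcal X\times\{0,1\}$. Fix such a law $P$ and a scoring function $f$. We break ties with an independent uniform $u\in[0,1]$, so the relative rank of a document is
$$\mathrm{rk}=P\{x':f(x')>f(x)\}+u\,P\{x':f(x')=f(x)\}.$$
It is uniform on $[0,1]$. The *gain curve* $G(t)=G_{f,P}(t)=\mathbf E[y\,1\{\mathrm{rk}\le t\}]$ is nondecreasing and 1-Lipschitz, with $G(0)=0$. The fraction of relevant documents is $p=G(1)$.

A *measure* is a functional $\Phi(G)$, also written $\Phi(f;P)$. Fix $\alpha\in(0,1)$ and $\rho\in(0,1/4]$, and put $\bar p=\max(p,\rho)$. The examples we consider are
$$\mathrm{DCG}_D=\int_0^1D\,dG,\qquad \mathrm{NDCG}_D=\frac{\mathrm{DCG}_D}{\int_0^{\bar p}D(t)\,dt},\qquad \text{recall}=\frac{G(\alpha)}{\bar p},$$
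$$\text{R-precision}=\frac{G(p)}{\bar p},\qquad \text{average precision}=\frac1{\bar p}\int_0^1\frac{G(t)}t\,dG(t).$$
The discount $D\ge0$ is bounded and nonincreasing, with positive integral.

A *cutoff discount* has the form $D(t)=D_*(t)1\{t\le\alpha\}$, with $D_*$ positive, nonincreasing and Lipschitz. Precision is the case $D_*=1/\alpha$ of DCG. The *cutoff measures* are DCG and NDCG with a cutoff discount, recall, and R-precision.

**Definition 1.** *A bounded measure $\Phi$ is regular if there is a constant $A$ with the following property. Every gain curve $G$ admits a nonnegative Borel measure $\pi_G$ on $(0,1]$ such that $\int\sqrt t\,d\pi_G\le A$ and, for all gain curves $G'$,*
$$|\Phi(G')-\Phi(G)|\le\int|G'-G|\,d\pi_G .$$

All the examples are regular. The reciprocal normalizers are bounded Lipschitz functions of $G(1)$. For DCG, integrate by parts. For R-precision, use $|G'(p')-G(p)|\le|p'-p|+|G'(p)-G(p)|$. The integral in average precision equals $\frac12(p^2+\int G^2t^{-2}dt)$, and $|G'^2-G^2|t^{-2}\le2|G'-G|/t$.

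We record two stability properties. Given $f,P,t$, choose $w=1\{f>s\}+c\,1\{f=s\}$, with $c\in[0,1]$, such that $Pw=t$. Every law $P'$ satisfies $G_{f,P'}(P'w)=P'(yw)$, so
$$|G_{f,P'}(t)-G_{f,P}(t)|\le|P'w-Pw|+|P'(yw)-P(yw)|\le2\,\mathrm{TV}(P,P').\tag{1}$$
Both $w$ and $yw$ have variance at most $t$. Hence, if $\Phi$ is regular and $P'$ is the empirical law of $k$ independent draws from $P$,
$$\mathbf E|\Phi(f;P')-\Phi(f;P)|\le2A/\sqrt k.\tag{2}$$
This also holds when $P$ is an empirical law and the draws are made without replacement.

### 3.2 Judging Procedures and Regret

Queries are i.i.d. from an unknown law, and the value of $f$ is $U(f)=\mathbf E_q\Phi(f;P_q)$. We distinguish three kinds of procedure, each of which may be randomized.

- A procedure with *allocation* $\mathbf m=(m_1,\dots,m_n)$ observes $m_i\ge1$ conditionally independent draws from $P_{q_i}$. This is the model of [4].
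- An *adaptive* procedure has a finite pool of queries, as large as it wishes. At each of $C$ steps it chooses $i$ using the past and observes a fresh draw from $P_{q_i}$.
- An *active* procedure is also told the feature distribution of every query. At each step it chooses both $i$ and $x$, and observes a fresh label from $P_{q_i}(y\mid x)$.

The output $\hat f$ may be any measurable scoring function. Its *regret* against a class $\mathcal F$ is $\sup_{f\in\mathcal F}U(f)-\mathbf EU(\hat f)$.

The *pairwise VC dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,x'):f(x)>f(x')\}$. It equals $d$ for linear functions on $\mathbb R^d$. We assume the usual measurability of suprema. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the measure.

## 4 Main Theoretical Results

The following quantities describe how many queries are effectively available at resolution $2^{-l}$.

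**Definition 2.** *For integers $l\ge0$, let*
$$\lambda_l(m)=e^{-4^l/m}1\{m\ge2^l\},\qquad N_l=\sum_{i=1}^n\lambda_l(m_i),\qquad \sigma_l^2=4^{-l}\min\Big\{1,\frac{d(l+1)}{N_l}\Big\},$$
*where the minimum is $1$ if $N_l=0$. With blocks $\mathcal L_k=\{l:2^k\le l+1<2^{k+1}\}$, define*
$$\Psi_d(\mathbf m)=\sum_{k\ge0}\Big(\sum_{l\in\mathcal L_k}\sigma_l^2\Big)^{1/2}.$$

**Theorem 1 (every allocation).** *Let $d\ge2$ and let $\mathbf m$ be any allocation.*

*(a) If $\Phi=\mathrm{DCG}_D$ and $\mathcal F$ has pairwise VC dimension at most $d$, there is an estimator $\hat U$ such that, for every query law,*
$$\mathbf E\sup_{f\in\mathcal F}|\hat U(f)-U(f)|\lesssim\Psi_d(\mathbf m).$$
*Consequently, maximizing $\hat U$ over $\mathcal F$ has regret $\lesssim\Psi_d(\mathbf m)$.*

*(b) For every cutoff measure, every procedure with allocation $\mathbf m$ has regret $\gtrsim\Psi_d(\mathbf m)$ against the linear rankers on $\mathbb R^d$, for some query law.*

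**Theorem 2 (optimal budget).** *Let $C\ge d\ge2$ be integers.*

*(a) Suppose $\Phi$ is regular and $\mathcal F$ has pairwise VC dimension at most $d$. The harmonic allocation*
$$n=\Big\lfloor\frac C{\log(eC/d)}\Big\rfloor,\qquad m_i=\Big\lfloor\frac n{\max(i,d)}\Big\rfloor\quad(1\le i\le n)$$
*uses at most $C$ judgments. It admits a procedure whose regret, for every query law, is*
$$\lesssim\sqrt{d/C}\,\log^{3/2}(eC/d).$$

*(b) For every cutoff measure, every adaptive procedure has regret $\gtrsim\sqrt{d/C}\,\log^{3/2}(eC/d)$ against the linear rankers on $\mathbb R^d$, for some query law. For R-precision this also holds for every active procedure.*

**Remark:** The lower bounds allow the learner to output a nonlinear ranker. They use only queries with $p\ge1/4$, so they are not caused by a scarcity of relevant documents.

### 4.1 Proof of the Upper Bounds

#### 4.1.1 A Multilevel Rademacher Bound

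**Lemma 1.** *Let $\mathcal F$ have pairwise VC dimension at most $d$. Let $\lambda_{il}\in[0,1]$ be nonincreasing in $l$, and compute $\sigma_l$ and $\Psi$ from $N_l=\sum_i\lambda_{il}$. Suppose that whenever $\lambda_{il}>0$, query $i$ provides a statistic $\Delta_{il}(f)$ satisfying, uniformly in $f$:*

1. *It depends on $f$ only through comparisons among the first $\min(m_i,4^l)$ documents.*
2. *$|\Delta_{il}(f)|\lesssim2^{-l}\lambda_{il}^{-1/4}$.*
3. *$\mathbf E\Delta_{il}(f)=U_l(f)-U_{l-1}(f)$, where $U_{-1}=0$ and $|U_l(f)-U(f)|\lesssim2^{-l}$.*

*Let $L$ be the largest $l$ with $N_l\ge d(l+1)$. Then*
$$\hat U(f)=\sum_{l\le L}\sum_i\frac{\lambda_{il}}{N_l}\Delta_{il}(f)$$
*satisfies $\mathbf E\sup_{\mathcal F}|\hat U-U|\lesssim\Psi$. If there is no such $l$, the same holds for $\hat U=0$.*

*Proof.* In the last case $\Psi\ge1$ and the claim is immediate. Otherwise the bias is $\lesssim2^{-L}=2\sigma_{L+1}\le2\Psi$.

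Fix a block $\mathcal L_k$, and let sums over $l$ run through its elements with $l\le L$. Query $i$ contributes $Y_i(f)=\sum_l\lambda_{il}\Delta_{il}(f)/N_l$, and
$$|Y_i(f)|\lesssim e_i:=\sum_l2^{-l}\lambda_{il}^{3/4}/N_l.$$
For $l\le l'$, Hölder's inequality gives
$$\sum_i\lambda_{il}^{3/4}\lambda_{il'}^{3/4}\le\sum_i\lambda_{il}^{1/4}\lambda_{il'}^{3/4}\le N_l^{1/4}N_{l'}^{3/4}.$$
Writing $s_l=4^{-l}/N_l$, we obtain
$$\|e\|_2^2\le2\sum_{l\le l'}2^{-(l'-l)/2}s_l^{3/4}s_{l'}^{1/4}\lesssim\sum_ls_l.\tag{3}$$

Each $Y_i$ uses at most $K=4^{2^{k+1}}$ documents. Given the sample, let $Q$ choose $i$ with probability $e_i^2/\|e\|_2^2$ and then a uniform ordered pair of these documents. Then
$$\sum_i(Y_i(f)-Y_i(f'))^2\lesssim\|e\|_2^2K^2\,Q\big(1\{f(x)>f(x')\}\ne1\{f'(x)>f'(x')\}\big).$$
By Haussler's bound [12], a class of VC dimension at most $d$ has an $\eta$-cover in $L_1(Q)$ of size $(c/\eta)^d$. The vectors $(Y_i(f))_i$ therefore have a Euclidean cover of radius $\eta\|e\|_2$ and size $(c'K/\eta)^{2d}$, for $0<\eta\le1$.

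Symmetrization with Rademacher signs $\varsigma_i$, followed by Dudley's entropy integral [9], yields
$$\mathbf E\sup_f\Big|\sum_i(Y_i(f)-\mathbf EY_i(f))\Big|\le2\,\mathbf E\sup_f\Big|\sum_i\varsigma_iY_i(f)\Big|\lesssim\|e\|_2\sqrt{d\,2^k}.$$
By (3), this is $\lesssim(\sum_l\sigma_l^2)^{1/2}$. Summing over blocks proves the lemma. ∎

#### 4.1.2 Proof of Theorem 1(a)

For a depth $m$, write $\phi_s(t)=\binom{m-1}st^s(1-t)^{m-1-s}$ for $0\le s<m$. Let $\mathcal Ag=-(t(1-t)g')'$. We use three classical facts, with norms taken on $[0,1]$.

- A function of bounded variation is within $c\,\mathrm{Var}/(k+1)$, in $L_1$, of a polynomial of degree at most $k$, where $\mathrm{Var}$ is its total variation (Jackson's theorem [7]).
- Polynomials of degree at most $k$ satisfy $\|g'\|_1+\|t(1-t)g''\|_1\le c_Mk^2\|g\|_1$ for an absolute $c_M$ (the Markov and Bernstein inequalities [8]). Thus $\|\mathcal Ag\|_1\le c_Mk^2\|g\|_1$.
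- The shifted Legendre polynomial of degree $k<m$ is an eigenvector of $\mathcal A$ with eigenvalue $k(k+1)$. By [6], it is also an eigenvector of $\mathcal Tg=m\sum_s\phi_s\int g\phi_s$, with eigenvalue
$$\frac{(m-1)!\,m!}{(m-1-k)!\,(m+k)!}=\prod_{j\ge m}\Big(1-\frac{k(k+1)}{j(j+1)}\Big).$$

The link between $\mathcal T$ and $\mathcal A$ is well known; see [2].

**Lemma 2.** *If $g=\sum_sc_s\phi_s$ has degree at most $k<m$ and $m^2\ge2c_Mk^2$, then*
$$\frac1m\sum_s|c_s|\le e^{2c_Mk^2/m}\|g\|_1.$$

*Proof.* On polynomials of degree at most $k$,
$$\mathcal T^{-1}=\prod_{j\ge m}\Big(I-\frac{\mathcal A}{j(j+1)}\Big)^{-1}.$$
By the Neumann series, the $j$th factor has $L_1$ operator norm at most $\exp(2c_Mk^2/(j(j+1)))$. So $\tilde g=\mathcal T^{-1}g$ satisfies $\|\tilde g\|_1\le e^{2c_Mk^2/m}\|g\|_1$. Finally, $c_s=m\int\tilde g\phi_s$ and $\sum_s\phi_s=1$. ∎

Put $c_0=\min\{1/2,(8c_M)^{-1/2}\}$. Choose polynomials $D_l$ of degree at most $c_02^l$ with $\|D-D_l\|_1\lesssim2^{-l}$, and set $D_{-1}=0$. Let $U_l(f)=\mathbf E[yD_l(\mathrm{rk})]$. Since the rank is uniform, $|U_l-U|\lesssim2^{-l}$.

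If $m_i\ge2^l$, take the first $m=\min(m_i,4^l)$ documents of query $i$ and expand $D_l-D_{l-1}=\sum_sc_s\phi_s$. Attach an independent uniform tie-breaker to each document and sort by $f$. With $y_{(0)},\dots,y_{(m-1)}$ the labels from the top, define
$$\Delta_{il}(f)=\frac1m\sum_sc_s\,y_{(s)}.$$
Given the query, a document and its tie-breaker, the number of documents above it is $\mathrm{Bin}(m-1,\mathrm{rk})$. Hence $\mathbf E\Delta_{il}=U_l-U_{l-1}$. By Lemma 2 and $1/m\le1/m_i+4^{-l}$,
$$|\Delta_{il}|\lesssim2^{-l}e^{4^l/(4m)}\lesssim2^{-l}\lambda_l(m_i)^{-1/4}.$$
Lemma 1 with $\lambda_{il}=\lambda_l(m_i)$ completes the proof. ∎

#### 4.1.3 Proof of Theorem 2(a)

Now take $\lambda_{il}=1\{m_i\ge4^l\}$. Let $\Delta_{il}(f)$ be the value of $\Phi$ on the empirical law of the first $4^l$ documents, minus its average over all their subsamples of size $4^{l-1}$. Nothing is subtracted when $l=0$. Let $U_l(f)$ be the expected value of $\Phi$ on $4^l$ documents of a random query. Inequality (2) without replacement gives condition 2 of Lemma 1, and (2) with independent draws gives condition 3.

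For the harmonic allocation, $n\ge d$ and $\sum_im_i\le n\log(en/d)\le C$. If $4^l\le n/d$, then $N_l=\lfloor n/4^l\rfloor$. Otherwise $4^{-l}<d/n$. In both cases
$$\sigma_l^2\le\min\{4^{-l},\,2d(l+1)/n\}.$$
Let $\Gamma=\log(en/d)$. A block with $2^k\le\Gamma+1$ contributes at most $2^{k+1}\sqrt{d/n}$ to $\Psi$. The other blocks together contribute at most $\sum_{l>\Gamma}2^{-l}\lesssim\sqrt{d/n}$. Thus $\Psi\lesssim\Gamma\sqrt{d/n}$, and maximizing $\hat U$ gives the claimed regret. ∎

### 4.2 Proof of the Lower Bounds

Both lower bounds use one construction. A ranker merges two lists of documents and has to learn the offset between their scores. A hidden coin bias $\theta$ determines where the cutoff falls for each query. At the correct offset, the relevance pattern near the cutoff is correlated with many digits of $\theta$.

#### 4.2.1 A Family of Ranking Problems

For $1\le j\le J$, choose $h_j,\delta_j>0$, an even integer $r_j\ge2$, and integers $w_j,M_j\ge1$. Put $W_j=2w_j+1$. Let $B_1,\dots,B_J$ be independent with $B_j+r_j/2\sim\mathrm{Bin}(r_j,1/2)$. We require:

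- **(A1)** $\Pr(|B_1|\le w_1)\ge1/2$, and $w_j=r_j/2$ for $j\ge2$.
- **(A2)** $h_1(r_1+2W_1M_1)\le\omega$, and $W_jM_jh_j\le h_{j-1}/8$ for $j\ge2$.
- **(A3)** $\sum_j\delta_j\le1/2$.

The constant $\omega\le1/10$ depends only on the measure and is fixed in Lemma 3. Define
$$\theta=\tfrac12+\sum_jh_jB_j,\qquad S_j=(-1)^{B_1+\dots+B_j},\qquad H=\sum_j\delta_jh_j.$$
A *path* is a sequence $a\in\prod_j\{0,\dots,M_j-1\}$, and its prefixes $a_{\le j}$ are *nodes* of length $j$. Its offset is $b_a=\sum_jh_jW_ja_j$. By (A2), $|\theta-1/2|$ and $b_a$ are at most $\omega/2$.

**Relevance pattern.** For a node $\nu=(a_1,\dots,a_j)$ and integers $\beta_1,\dots,\beta_j$ with $|\beta_k|\le w_k$, define the interval
$$I(\nu,\beta)=\tfrac12+\sum_{k\le j}h_k(W_ka_k+\beta_k)+h_j\big(\tfrac14,\tfrac34\big).$$
By (A2), any such digits in later places satisfy
$$\sum_{k>j}h_k\big(|W_ka_k+\beta_k|+1\big)\le\tfrac18\sum_{k\ge j}h_k<h_j/4.\tag{4}$$
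The integer $W_ka_k+\beta_k$ determines $(a_k,\beta_k)$. Therefore all these intervals, over all lengths, are disjoint. They lie within $\omega/2$ of $1/2$.

Let $\gamma_\nu$ equal $-(-1)^{\beta_1+\dots+\beta_j}$ on each $I(\nu,\beta)$ and zero elsewhere. For signs $\xi=(\xi_\nu)$, put
$$\gamma_\xi=\sum_\nu\xi_\nu\gamma_\nu,\qquad \eta_\xi(s)=\tfrac12+\tfrac12\big(\gamma_\xi(s)-\gamma_\xi(s-\tfrac14)\big).$$
Then $0\le\eta_\xi\le1$ and $\int_0^1\eta_\xi=1/2$.

**Queries.** Split $\mathbb R^d$ into $d'=\lfloor d/2\rfloor$ coordinate planes, ignoring any remaining coordinate. A query is a triple $(\tau,\xi,B)$ with $\tau\in\{1,\dots,d'\}$. Its documents lie in plane $\tau$ and have the following law $P_{\tau,\xi,\theta}$, where $s$ is uniform on $[0,1]$. Each entry gives a mass followed by a relevance probability.

| Documents | Features | DCG, NDCG, recall | R-precision |
|---|---|---|---|
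| top | $(1,0)$ | $\alpha-2\mu\theta$; $\ 1/2$ | $1/4$; $\ 1/2$ |
| first list | $(-s,1)$ | $\mu$; $\ \eta_\xi(s)$ | $1/8$; $\ \eta_\xi(s)$ |
| second list | $(-s,-1)$ | $\mu$; $\ 1/2$ | $1/8$; $\ 1/2$ |
| bottom | $(-2,0)$ | $1-\alpha-2\mu(1-\theta)$; $\ 1/2$ | $1/2$; $\ \theta/2$ |

Here $\mu=\min(\alpha,1-\alpha)/2$. In the first model $p=1/2$, so NDCG and recall are constant multiples of a DCG with a cutoff discount and need no separate treatment. In the second model $p=(1+\theta)/4$.

Both laws are affine in $\theta\in[0,1]$. Given $(\tau,\xi)$, a judged document can therefore be simulated from one flip of a coin with bias $\theta$. For R-precision, the feature distribution depends only on $\tau$, and a label at any chosen $x$ can also be simulated from one flip (off the support, let the label be $0$). **It suffices to treat learners that see $(\tau,\xi)$ for free and receive one coin flip per judgment.**

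Under the *base law*, with expectation $\mathbf E_0$, the type $\tau$ and the signs $\xi_\nu$ are uniform, mutually independent, and independent of $B$. For paths $\mathbf a=(a^1,\dots,a^{d'})$, the query law $\Pi_{\mathbf a}$ has density
$$1+\sum_j\delta_j\,\xi_{a^\tau_{\le j}}S_j$$
with respect to the base law. For a fixed type $\tau$ and a node $\nu$ of length $j$, put
$$g^\tau_\nu(f)=\mathbf E_0[\xi_\nu S_j\Phi(f;P_{\tau,\xi,\theta})].$$

**Lemma 3.** *There are $\omega,c_1,\Lambda>0$, depending only on the cutoff measure, such that every scoring function $f$ satisfies*
$$\sum_{\nu\text{ of length }j}g^\tau_\nu(f)^2\le\Lambda^2h_j^2\tag{5}$$
*and, under $\Pi_{\mathbf a}$,*
$$\sup_{f'\text{ linear}}U(f')-U(f)\ge c_1H-\frac1{d'}\sum_\tau\sum_j\delta_j\,g^\tau_{a^\tau_{\le j}}(f).\tag{6}$$

*Proof.* Changing one of the fair coins that make up $B_j$ reverses $S_j$ and moves $\theta$ by $h_j$. So every Lipschitz function $\zeta$ satisfies
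$$|\mathbf E_0[S_j\zeta(\theta)]|\le\mathrm{Lip}(\zeta)\,h_j/2.\tag{7}$$
Cutoff measures are Lipschitz in the supremum norm of $G$. By (1), $\Phi(f;P_{\tau,\xi,\theta})$ is therefore Lipschitz in $\theta$, uniformly in $f,\tau,\xi$. Apply (7) for each $\xi$, and then Bessel's inequality to the orthonormal variables $\xi_\nu$. This proves (5).

Let $\Phi_0=\frac12\int D$ for DCG and $\Phi_0=1/2$ for R-precision. Neither the feature distribution nor $p$ depends on $\xi$. Averaged over $\xi$, every relevance probability is at most $1/2$. Thus the base expectation of $\Phi$ is at most $\Phi_0$, and
$$U(f)\le\Phi_0+\frac1{d'}\sum_\tau\sum_j\delta_j\,g^\tau_{a^\tau_{\le j}}(f).\tag{8}$$

Let $f^*$ be the linear function equal to $x_1+b_{a^\tau}x_2$ on plane $\tau$. Fix $\tau$ and write $a=a^\tau$. In both models, the documents above the cutoff are the top documents, the first list up to $s=\theta+b_a$, and the second list up to $s=\theta-b_a$. The shifted copy of $\gamma_\xi$ lies beyond the cutoff. Consequently
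$$\Phi(f^*;P_{\tau,\xi,\theta})=\Phi_0+\int\gamma_\xi(s)\,1\{s<\theta+b_a\}\,\chi(s,\theta)\,ds,\tag{9}$$
where $\chi=\frac\mu2D_*(\alpha-2\mu(\theta+b_a-s))$ for DCG and $\chi=1/(4+4\theta)$ for R-precision. In particular, (8) is an equality for $f^*$. It remains to prove $g^\tau_\nu(f^*)\ge c_1h_j$ for $\nu=a_{\le j}$. By orthogonality, only $\gamma_\nu$ contributes to this quantity.

Take $s\in I(\nu,\beta)$. By (4), $s<\theta+b_a$ holds exactly when $(B_1,\dots,B_j)$ is lexicographically larger than $\beta$. Outcomes with $B_{<j}\ne\beta_{<j}$ cancel because $\mathbf E_0(-1)^{B_j}=0$. The identity $\sum_{i>k}(-1)^i\binom ri=(-1)^{k+1}\binom{r-1}k$ then gives
$$\gamma_\nu(s)\,\mathbf E_0[S_j1\{s<\theta+b_a\}]=\Pr(B_{<j}=\beta_{<j})\,2^{-r_j}\binom{r_j-1}{\beta_j+r_j/2}\ge0.\tag{10}$$
The right side sums over $\beta$ to $\frac12\Pr(|B_1|\le w_1)\ge\frac14$. For $j=1$, this follows from Pascal's rule and symmetry. Each interval has length $h_j/2$, so the integral of (10) is at least $h_j/8$.

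Finally, write
$$1\{s<\theta+b_a\}\chi(s,\theta)=1\{s<\theta+b_a\}\chi(s,s-b_a)+\zeta_s(\theta).$$
Here $\chi(s,s-b_a)\ge c>0$ and $\mathrm{Lip}(\zeta_s)\le c'$, with constants independent of $\omega$. The support of $\gamma_\nu$ has measure at most $\omega$. By (7), (9) and (10),
$$g^\tau_\nu(f^*)\ge ch_j/8-c'\omega h_j/2.$$
A sufficiently small $\omega$ completes the proof. ∎

In both lower bounds we draw $\mathbf a$ uniformly and show that the last term of (6) has expectation at most $c_1H/2$. The regret is then at least $c_1H/2$ for some $\mathbf a$.

#### 4.2.2 Proof of Theorem 1(b)

**Step 1: selecting resolutions.** For $l\in\mathcal L_k$, let $\epsilon_l=\sigma_l^2/(\sum_{l'\in\mathcal L_k}\sigma_{l'}^2)^{1/2}$. Then $0<\epsilon_l\le2^{-l}$ and $\sum_l\epsilon_l=\Psi_d(\mathbf m)$. Since $N_l4^l\sigma_l^2\le d(l+1)$, summing block by block gives
$$\sum_{l'\le l}N_{l'}4^{l'}\epsilon_{l'}^2\le4d(l+1).\tag{11}$$

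Call $l$ a *peak* if $\epsilon_{l'}\le2^{|l-l'|/2}\epsilon_l$ for all $l'$. For any $k$, a maximizer $l$ of $2^{-|l-k|/2}\epsilon_l$ is a peak, by the triangle inequality, and it satisfies $\epsilon_k\le2^{-|l-k|/2}\epsilon_l$. As $\sum_{z\in\mathbb Z}2^{-|z|/2}<6$, the peaks carry at least a sixth of $\sum_l\epsilon_l$. We can thus choose finitely many peaks $l_1<\dots<l_J$, congruent modulo 24, with $\sum_j\epsilon_{l_j}\gtrsim\Psi_d(\mathbf m)$.

Fix an integer $M_0$ with $\Lambda\sqrt{2/M_0}\le c_1/2$. Let $h=\omega/(30M_0)$, and let $\kappa\le1/4$ be a small constant. Set
$$K_j=2^{l_j},\qquad h_j=h/K_j,\qquad\delta_j=\kappa K_j\epsilon_{l_j},$$
$$r_1=2K_1,\qquad w_1=\lceil2\sqrt{K_1}\rceil,\qquad M_1=M_0\lceil\sqrt{K_1}\rceil,$$
$$r_j=2w_j=8\log_2(K_j/K_{j-1}),\qquad M_j=\sqrt{K_j/K_{j-1}}\qquad(j\ge2).$$
Condition (A1) follows from Chebyshev's inequality. Condition (A2) follows from $W_1M_1\le14M_0K_1$ and from $(8z+1)2^{-z/2}\le1/8$ for $z\ge24$. The peak property gives
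$$(K_j/K_k)^{1/2}\le\delta_j/\delta_k\le(K_j/K_k)^{3/2}\qquad(k\le j),\tag{12}$$
so $\sum_j\delta_j\le2\delta_J\le2\kappa$ and (A3) holds. Moreover, $H\gtrsim\kappa\Psi_d(\mathbf m)$, and the number of nodes of length $j$ is $Z_j\ge M_0\sqrt{K_j}$.

**Step 2: information in one query.** Let $X$ consist of $m$ flips, and let $\iota_j=\mathbf E_0|\mathbf E_0[S_j\mid X]|$. We claim that
$$\iota_j\lesssim\sum_{k\le j}(K_k/K_j)^4\,\lambda_{l_k}(m).\tag{13}$$

Fix $k\le j$ and $1\le r\le r_k$. Revealing all the fair coins in $B$ except $r$ of those in $B_k$ can only increase $\iota_j$. What remains is $2^{-r}$ times the $\ell_1$ norm of an $r$th finite difference, with step $h_k$, of the likelihood $\ell_\theta(X)$. Now
$$\frac{\partial_\theta^r\ell_\theta}{\ell_\theta}=r!\sum_{E\subseteq\{1,\dots,m\},\,|E|=r}\ \prod_{i\in E}\frac{X_i-\theta}{\theta(1-\theta)}.$$
The summands are orthogonal under $\ell_\theta$. For $\theta\in[1/4,3/4]$ this gives $\|\partial_\theta^r\ell_\theta\|_1\le(16rm/3)^{r/2}$. With $x_k=K_k^2/m$, we conclude that
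$$\iota_j\le(2rh^2/x_k)^{r/2},\qquad\text{and}\qquad\iota_j=0\ \text{ if }m<r_k.\tag{14}$$

For $x_k\ge1$, choose $r=\min(r_k,\lceil2x_k\rceil)$ and use $6h^2\le e^{-2}$. For $x_k<1$, use $\iota_j\le1$. Either way, $\iota_j\lesssim e^{-\min(r_k,2x_k)}$. This yields the first two of the bounds
$$\iota_j\lesssim\lambda_{l_1}(m)^2,\qquad\iota_j\lesssim\lambda_{l_k}(m)^2+(K_{k-1}/K_k)^8\ \ (2\le k\le j),\qquad\iota_j\lesssim x_j^{-4}\ \ (j\ge2).\tag{15}$$
For the first, $\iota_j=0$ if $m<K_1$, and $2x_1\le r_1$ otherwise. For the second, $m<K_k$ implies $e^{-2x_k}\le e^{-2K_k}\lesssim K_k^{-8}$. The third is (14) with $k=j$ and $r=8$.

If $x_j\le1$, then $\lambda_{l_j}(m)\ge1/e$ and (13) is immediate. Otherwise let $k$ be the least index with $x_k>1$. Then $\iota_j\lesssim(K_k/K_j)^8$: this is trivial if $k=j$, and follows from the third bound if $k<j$. Take its geometric mean with the first bound if $k=1$, and with the second if $k\ge2$. In the latter case $\lambda_{l_{k-1}}(m)\ge1/e$. This proves (13).

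Let $v_{ij}$ be $\mathbf E_0[S_j\mid X]$ for the $m_i$ flips of query $i$, so that $\mathbf E_0v_{ij}^2\le\mathbf E_0|v_{ij}|$. By (11), (12) and (13),
$$\mathcal I_k:=\frac1{d'}\sum_{j\le k}\delta_j^2\sum_i\mathbf E_0v_{ij}^2\lesssim\frac1d\sum_{j'\le j\le k}\frac{K_{j'}}{K_j}\,\delta_{j'}^2N_{l_{j'}}\lesssim\kappa^2(l_k+1).$$
Fix $\kappa$ so small that $e^{\mathcal I_k}\le(2K_k)^{1/4}$ for all $k$.

**Step 3: hiding the path.** We use a second-moment calculation over overlapping paths, as in [1]. Fix $\tau$ and condition on the paths of the other types. Let $\mathbf E_*$ refer to the experiment in which type $\tau$ is left unperturbed. The likelihood ratio for $a^\tau=a$ is
$$L_a=\prod_i\Big(1+1\{\tau_i=\tau\}\sum_j\delta_j\,\xi_{i,a_{\le j}}v_{ij}\Big).$$
If the longest common prefix of $a$ and $a'$ has length $k$, orthogonality of the signs gives $\mathbf E_*L_aL_{a'}\le e^{\mathcal I_k}$.

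For a node $\nu$ of length $j$, let $L_\nu$ be the average of $L_a$ over paths through $\nu$. Two independent uniform paths through $\nu$ agree up to length $k\ge j$ with probability $Z_j/Z_k$. Hence
$$\mathbf E_*L_\nu^2\le Z_j\sum_{k\ge j}\frac{(2K_k)^{1/4}}{M_0\sqrt{K_k}}\le\frac{2Z_j}{M_0}.$$
By Cauchy–Schwarz and (5),
$$\mathbf E\,g^\tau_{a^\tau_{\le j}}(\hat f)=\frac1{Z_j}\sum_\nu\mathbf E_*[L_\nu\,g^\tau_\nu(\hat f)]\le\Lambda h_j\sqrt{2/M_0}\le c_1h_j/2.$$
Substituting into (6), the average regret is at least $c_1H/2\gtrsim\Psi_d(\mathbf m)$. ∎

#### 4.2.3 Proof of Theorem 2(b)

Let $J=\max\{1,\lfloor\frac1{14}\log_2(C/d)\rfloor\}\asymp\log(eC/d)$. For a large integer $M_0$ and a small constant $c_2$, set
$$r_j=2,\qquad w_j=1,\qquad M_1=M_02^J,\qquad M_j=1\ \ (j\ge2),$$
$$h_j=\frac{\omega}{8M_1}32^{1-j},\qquad\delta_j=\frac\kappa{h_j},\qquad\kappa=c_2\sqrt{dJ/C}.$$
Conditions (A1) and (A2) hold. Also $\sum_j\delta_j\le\kappa M_02^{6J}/\omega\le2^7c_2M_0/\omega$, so (A3) holds for small $c_2$. The quantity $H=J\kappa$ has the order claimed in the theorem.

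**Step 1: information per judgment.** The transcript consists of the learner's random seed, all $(\tau_i,\xi_i)$, and the flips. Let $Q_{\mathbf a}$ and $Q_0$ be its laws under $\Pi_{\mathbf a}$ and the base law. We show that
$$\mathrm{KL}(Q_{\mathbf a}\|Q_0)\lesssim\kappa^2C.\tag{16}$$

The likelihood factorizes over queries, apart from factors determined by the learner. Hence $dQ_{\mathbf a}/dQ_0=\prod_i(1+V_i)$, where $V_i$ is the base posterior mean of $\sum_j\delta_j\xi_{a^\tau_{\le j}}S_j$ for query $i$. By (A3), $|V_i|\le1/2$.

Let $Q^{(i)}$ draw query $i$ from the base law and the others from $\Pi_{\mathbf a}$. The posterior of query $i$ is the same under $Q^{(i)}$ as under $Q_0$. Since $dQ_{\mathbf a}/dQ^{(i)}=1+V_i$, we have $\mathbf E^{(i)}V_i=0$, and
$$\mathrm{KL}(Q_{\mathbf a}\|Q_0)\le\sum_i\mathbf E_{\mathbf a}V_i=\sum_i\mathbf E^{(i)}V_i^2.\tag{17}$$

Work under $Q^{(i)}$. Suppose query $i$ has bias $\theta$ and ends with $T_i$ flips, of which $Y$ are heads. Put $R^2=T_i+(Y-T_i\theta)^2$ and $\ell(t)=t^Y(1-t)^{T_i-Y}$. Let $\tilde v_j$ be the posterior mean of $S_j$ when all digits except $B_j$ are also revealed. With $\theta^\circ=\theta-h_jB_j$,
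$$|\tilde v_j|=\frac{|2\ell(\theta^\circ)-\ell(\theta^\circ+h_j)-\ell(\theta^\circ-h_j)|}{2\ell(\theta^\circ)+\ell(\theta^\circ+h_j)+\ell(\theta^\circ-h_j)}.$$
If $h_jR\le1$ and $|t-\theta^\circ|\le h_j$, then $|Y-T_it|\le3R$. It follows that $|(\log\ell)'(t)|\le16R$ and $|(\log\ell)''(t)|\le16R^2$, and so $|\ell''(t)|\lesssim R^2\ell(\theta^\circ)$. In all cases, therefore, $|\tilde v_j|\lesssim\min(1,h_j^2R^2)$. Because the $h_j$ are geometric,
$$\sum_j\delta_j|\tilde v_j|\lesssim\kappa\sum_j\min(h_j^{-1},h_jR^2)\lesssim\kappa R.$$

By the tower property, $|V_i|$ is at most the conditional expectation of the left side given the transcript. Jensen's inequality and Wald's second identity for the bounded number of flips give
$$\mathbf E^{(i)}V_i^2\lesssim\kappa^2\,\mathbf E^{(i)}R^2\le\tfrac54\kappa^2\,\mathbf E^{(i)}T_i\le\tfrac52\kappa^2\,\mathbf E_{\mathbf a}T_i.$$
The last step uses $1+V_i\ge1/2$. Since $\sum_iT_i\le C$, (17) proves (16).

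**Step 2: from information to regret.** Let $\mathcal J_\tau$ be the mutual information between $a^\tau$ and the transcript. The paths are independent, so (16) implies
$$\frac1{d'}\sum_\tau\mathcal J_\tau\lesssim\kappa^2C/d=c_2^2J.$$
Define $g^\tau(a,f)=\sum_j\delta_jg^\tau_{a_{\le j}}(f)/(\Lambda H)$. There are $M_1$ paths, and no two share a node. By (5) and Minkowski's inequality, $\sum_ag^\tau(a,f)^2\le1$.

For $|g|\le1$ and $z\ge0$, we have $e^{zg}\le1+z|g|+g^2e^z$. With $z=\log M_1$, the average of $e^{zg^\tau(a,f)}$ over $a$ is thus at most 3, for every $f$. The variational inequality for relative entropy [3] gives
$$\mathbf E\,g^\tau(a^\tau,\hat f)\le\frac{\mathcal J_\tau+\log3}{\log M_0+J\log2}.$$
Choose $M_0$ large and then $c_2$ small, so that the average of the right side over $\tau$ is at most $c_1/(2\Lambda)$. By (6), the average regret is at least $c_1H/2$. The coin simulation of Section 4.2.1 covers adaptive procedures for all cutoff measures and active procedures for R-precision. ∎

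### 4.3 Discussions

**(1) Equal depths.** If $m_i\equiv m$, then
$$\Psi_d(\mathbf m)\asymp\min\Big\{1,\ \sqrt{\frac dn}+\frac1m+\frac1{\sqrt{m\log(e+n/d)}}\Big\}.\tag{18}$$
To verify this, put $z=n/d$. If $z\le e$, both sides have order one. Otherwise let $K=\min(m,\sqrt{m\log z})$.

For the lower bound, $\sigma_0\ge z^{-1/2}$. The least $l$ with $2^l>K$ has $N_l\le d$, so $\sigma_l\ge1/(2K)$.

For the upper bound, use $\Psi_d\le\sum_l\sigma_l$. Levels with $2^l>K/2$ contribute $O(1/K)$, and levels with $4^l\le m$ contribute $O(z^{-1/2})$. At the remaining levels $N_l\ge nz^{-1/4}$, so they contribute $O(z^{-3/8}\sqrt{\log(em)/m})$. This is $O(z^{-1/2})$ if $m\ge z$, and $O((m\log z)^{-1/2})$ if $m<z$.

**(2) The cost of a target accuracy.** By (18), small regret $\varepsilon$ at equal depths requires $z\gtrsim\varepsilon^{-2}$ and $m\gtrsim\varepsilon^{-2}/\log z$. The product $nm=dzm$ has its smallest order at $z\asymp\varepsilon^{-2}$. For linear rankers under precision or DCG with a cutoff discount, the necessary and sufficient numbers of judgments are therefore as follows.

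| Choice of depths | Judgments |
|---|---|
| equal | $\Theta\big(d\varepsilon^{-4}/\log(1/\varepsilon)\big)$ |
| arbitrary, fixed in advance | $\Theta\big(d\varepsilon^{-2}\log^3(1/\varepsilon)\big)$ |
| adaptive | $\Theta\big(d\varepsilon^{-2}\log^3(1/\varepsilon)\big)$ |

For fixed $d$, the square-root allocation suggested in [4] is thus optimal among equal-depth allocations up to a logarithm. Allowing unequal depths halves the exponent of $1/\varepsilon$. For large $C/d$, the harmonic allocation gives about half the queries a single judgment and spends comparable amounts on each dyadic range of depths.

**(3) The role of the cutoff.** The logarithms can disappear when the discount has no jump. Suppose $D$ is Lipschitz and $D'$ has bounded variation. Jackson's theorem then gives $\|D-D_l\|_1\lesssim4^{-l}$ in Section 4.1.2.

Take $m_i=\lceil(n/i)^{2/3}\rceil$, which costs at most $4n$ judgments. For $8^l\le n$, average $\Delta_{il}$ over the first $\lfloor n/8^l\rfloor$ queries, all of which have depth at least $4^l$. The covering argument of Lemma 1 bounds the error of this level by $O(4^{-l}\sqrt{d(l+1)8^l/n})$. These bounds are summable, and the bias is $O(n^{-2/3})$. So $\mathrm{DCG}_D$ can be learned with regret $O(\sqrt{d/C})$.

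## 5 Conclusions and Discussions

For linear rankers under two-layer sampling, we determined the minimax regret of every allocation for precision and truncated DCG, and the optimal judging cost for all the cutoff measures of Section 3.1. The optimal order is reached by combining shallow and deep judgments according to a harmonic rule.

The results have several limits. Relevance is binary, and the dependence on $\alpha$ and $\rho$ is not tracked. The objective $\hat U$ is not claimed to be efficiently maximizable. The lower bound with free unlabeled documents is proved only for R-precision. For average precision we prove only the upper bound of Theorem 2(a). A natural next problem is to let the cutoff fraction shrink with the collection, as it does for precision at ten [20]. Another is to extend the analysis to graded judgments [22].
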